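# Unification and inference of universe levels in an impredicative hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proof assistants let their users omit universe levels, and must then find them. With an impredicative universe, as in Lean, levels are built from $0$, successor, $\max$ and $\operatorname{imax}$, and are compared through their values. We prove that unification of these levels, with parameters, is EXPTIME-complete. We also prove that it is nullary: the equation $\max(X,Y,Z)=\max(Y,Z)$ has no minimal complete set of unifiers. In the non-cumulative pure type system over these levels, universe inference is nevertheless decidable for sequences of transparent, non-recursive, universe-polymorphic definitions, even when the number of level parameters of each definition has to be found. It becomes undecidable when a definition may call itself at other levels. The algorithms rest on a characterization of the canonical forms that come from levels, which answers a question of Géran.

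## 1 Introduction

Proof assistants based on type theory stratify their types into universes, and users seldom want to write the level of each universe. The system is expected to find the missing levels, and to make each definition polymorphic enough for its later uses. The same task arises when a library is imported from a system with another universe discipline. For the levels of Lean, equality is well understood, but the search for missing levels is left to incomplete procedures.

The aim of this paper is to determine when this search can be done by a complete algorithm. We begin with the levels and the type system, and then introduce the unknowns.

### Levels

The function $\operatorname{imax}(i,j)$ is $0$ when $j=0$, and $\max(i,j)$ otherwise.

**Definition 1 (Levels).** Over a countably infinite set of variables, the levels are
$$u ::= x \mid 0 \mid s(u)\mid \max(u,u)\mid \operatorname{imax}(u,u).$$
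A *valuation* $\sigma$ maps the variables to $\mathbb N$ and gives each level a value $[\![u]\!]_\sigma$. We write $u=_{\mathcal L}v$, or $u\leqslant_{\mathcal L}v$, when the corresponding relation holds between the values at every valuation.

We write $u+k$ for $s^k(u)$ and $k$ for $s^k(0)$. Maxima may have any finite number of arguments, and the empty maximum is $0$. The value of a level is monotone in the valuation.

A *substitution* $\rho$ maps variables to levels, and is written on the right. We denote by $\rho\sigma$ the valuation $x\mapsto[\![\rho(x)]\!]_\sigma$, so that $[\![u\rho]\!]_\sigma=[\![u]\!]_{\rho\sigma}$.

### The type system

**Definition 2.** $\mathrm{CC}^\infty_{\mathcal L}$ is the pure type system [2] whose sorts are the $\mathrm{Type}_u$, with $u$ taken modulo $=_{\mathcal L}$. Its axioms are $\mathrm{Type}_u:\mathrm{Type}_{s(u)}$ and its rules are $(\mathrm{Type}_u,\mathrm{Type}_v,\mathrm{Type}_{\operatorname{imax}(u,v)})$.

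This is the pure type system underlying the theory of Lean [4, 5]. It has $\beta$-conversion and no cumulativity, and $\mathrm{Type}_0$ is impredicative. A definition is *universe polymorphic* in that it can be used under any substitution of its level variables. It carries no constraint on them.

### Level unknowns

Missing levels are represented by *unknowns* $X,Y,\dots$, which are distinct from the variables. An *open level* may contain unknowns, and an *open term* is a term whose sorts carry open levels. An unknown may occur several times.

**Definition 3 (Unification).** A *problem* is a finite set of equations between open levels. The variables occurring in it are its *parameters*. A *unifier* is a map $\theta$ from its unknowns to levels such that $u\theta=_{\mathcal L}v\theta$ for each equation $u=v$.

In a problem, $u\leqslant v$ abbreviates $\max(u,v)=v$. A unifier cannot instantiate the parameters, but it may introduce new variables.

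**Definition 4 (Complete sets).** A unifier $\theta$ is *more general* than a unifier $\tau$ if some substitution $\rho$ fixing the parameters satisfies $\theta(X)\rho=_{\mathcal L}\tau(X)$ for every unknown $X$ of the problem. A set of unifiers is *complete* if every unifier has a more general one in the set. It is *minimal* if none of its elements is more general than another. Unification is *nullary* if some problem has no minimal complete set.

### Related work

Harper and Pollack [11] infer omitted levels in a cumulative hierarchy by collecting constraints, and Sozeau and Tabareau [20] attach such constraints to polymorphic definitions. In these works, a level variable does not range over the impredicative sort, so $\operatorname{imax}$ does not arise.

For levels with $\max$ and successor, Bezem and Coquand [3] solve loop checking and the uniform word problem in polynomial time. Felicissimo and Blanqui [7] study unification of predicative levels. They characterize the single equations that have a most general unifier, and derive a partial algorithm.

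With $\operatorname{imax}$, Géran [8, 9] gives a canonical form that decides equality, and Blanqui and Vaishnav [4] use it to translate Lean to Dedukti. This form lives in a larger algebra, and [8] asks which canonical forms come from levels. We know of no earlier decision procedure for unification or inference with $\operatorname{imax}$ and parameters.

Two of our results have analogues in other theories. Unification in semilattices with homomorphisms is EXPTIME-complete [1], and type inference with polymorphic recursion is undecidable in ML [12, 14]. Our proofs do not use these results.

### Contribution and outline

In Section 2, we characterize the canonical forms that are levels (Theorem 11). The idea is that a level can test whether a variable is zero only if it also grows with that variable.

In Section 3, we deduce that unification is EXPTIME-complete, with hardness already for three unknowns and an unbounded number of parameters (Theorem 17). Section 4 shows that unification is nullary, even without parameters (Theorem 20).

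Section 5 turns to inference in $\mathrm{CC}^\infty_{\mathcal L}$. By Theorem 20, one cannot keep finitely many best versions of each definition and choose among them later. We show instead that the later uses of a definition bound the number of parameters it needs. This makes inference decidable for transparent, non-recursive definitions (Theorem 27). With universe-polymorphic recursion, it is undecidable (Theorem 30).

Three routine proofs are given in the appendices.

## 2 The representations that are levels

In this section, we fix a finite set $V$ of variables and describe the functions defined by the levels over $V$. The *support* of a valuation is the set of variables of $V$ where it is nonzero. The valuation $1_E$ is $1$ on $E$ and $0$ elsewhere.

### 2.1 Sublevels and tables

**Definition 5 (Sublevels and chains).** The *sublevels* of [8] are $\mathcal A(E,x,k)$, with $x\in E$ and $k\geqslant0$, and $\mathcal B(E,k)$, with $k>0$. The set $E\subseteq V$ is their *guard*. Their value is $0$ if some variable of $E$ is zero. Otherwise it is $\sigma(x)+k$ and $k$, respectively.

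For levels $u_1,\dots,u_m,v$, the *chain* $\langle u_1,\dots,u_m\rangle v$ is
$$\operatorname{imax}(\cdots\operatorname{imax}(\operatorname{imax}(v,u_m),u_{m-1})\cdots,u_1).$$

If no $u_i$ vanishes, the chain has the value of $\max(u_1,\dots,u_m,v)$. If $u_i$ is the first to vanish, it has the value of $\max(u_1,\dots,u_{i-1})$.

**Theorem 6 (Géran [8, Theorem 18, Propositions 33 and 34]).**

1. Every level over $V$ is equivalent to a maximum of chains $\langle x_1,\dots,x_m\rangle(y+k)$, with $x_i\in V$ and $y\in V\cup\{0\}$.
2. Every finite maximum of sublevels is equivalent to a unique maximum of pairwise incomparable sublevels, its *minimal representation*. This representation is obtained by deleting some of the original sublevels.

In a chain we may keep only the first occurrence of each $x_i$. With $E_i=\{x_1,\dots,x_i\}$, we then have
$$\langle x_1,\dots,x_m\rangle(y+k)=_{\mathcal L}\max\Big(\max_{1\leqslant i\leqslant m}\mathcal A(E_i,x_i,0),\ \mathcal B(E_m,k),\ \mathcal A(E_m\cup\{y\},y,k)\Big).\tag{1}$$
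Here $\mathcal B(E_m,k)$ is omitted if $k=0$, and the last sublevel is omitted if $y$ is $0$.

To solve equations, it is convenient to give all the representations the same shape. We add a coordinate $\star$ for the constant part, and set $V_\star=V\cup\{\star\}$ and $\sigma(\star)=0$.

**Definition 7 (Tables).** A *table* $f$ has an entry $f(E,c)\in\mathbb N\cup\{-\infty\}$ for each $E\subseteq V$ and $c\in V_\star$, such that:

- (T1) $f(E,\star)\geqslant0$, and $f(E,x)=-\infty$ for $x\in V\setminus E$;
- (T2) $f(E,x)+1\leqslant f(E,\star)$ for $x\in V$;
- (T3) $f(E,c)\leqslant f(F,c)$ for $E\subseteq F$.

Its value at a valuation $\sigma$ of support $E$ is $[\![f]\!]_\sigma=\max_{c\in V_\star}\big(f(E,c)+\sigma(c)\big)$.

**Proposition 8.** Tables and finite maxima of sublevels define the same functions. Moreover, $f\leqslant_{\mathcal L}g$ if and only if $f\leqslant g$ entry by entry.

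So each level $u$ has a unique table, whose entries we write $u(E,c)$. We call $\Sigma\subseteq V_\star$ a *sign* of $u$ if, at every valuation, $u$ is nonzero exactly when $\Sigma$ contains $\star$ or meets the support.

**Proposition 9.**

1. The levels $0$, $x$ and $s(u)$ have signs $\emptyset$, $\{x\}$ and $\{\star\}$. If $u$ and $v$ have signs $\Sigma$ and $\Sigma'$, then $\max(u,v)$ has sign $\Sigma\cup\Sigma'$ and $\operatorname{imax}(u,v)$ has sign $\Sigma'$. In particular, every level has a sign.
2. We have $0(E,\star)=0$ and $x(E,\star)=1_E(x)$, and $x(E,x)=0$ when $x\in E$. The other entries of $0$ and $x$ are $-\infty$.
3. Successor and $\max$ act entry by entry. The entry $(E,c)$ of $\operatorname{imax}(u,v)$ is that of $0$ if $v$ vanishes at $1_E$, and that of $\max(u,v)$ otherwise.

### 2.2 Accessible guards

In (1), a guard is built one variable at a time, and each variable contributes its value as soon as it is added. We show that this is the only restriction on levels.

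**Definition 10.** A set $E\subseteq V$ is *accessible* in a table $f$ if it has an enumeration $x_1,\dots,x_m$, without repetition, such that $f(\{x_1,\dots,x_i\},x_i)\geqslant0$ for every $i$. The empty set is accessible.

For a representation, the condition says that each $x_i$ has a sublevel $\mathcal A(F,x_i,k)$ with $F\subseteq\{x_1,\dots,x_i\}$.

**Theorem 11 (Characterization).** For a table $f$, the following are equivalent.

1. $f$ is the table of a level.
2. Every guard of the minimal representation of $f$ is accessible.
3. For every inaccessible $E$ and every $c$, we have $f(E,c)\leqslant\max_{x\in E}f(E\setminus\{x\},c)$.

*Proof.* Assume the first condition, and decompose the level by Theorem 6 and (1). Each sublevel obtained is below $f$. Hence $f(E_i,x_i)\geqslant0$, and $f(E_m\cup\{y\},y)\geqslant0$ when $y$ is a variable. All the guards in (1) are therefore accessible. The minimal representation consists of some of these sublevels, so the second condition holds.

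Assume the second condition, and let $E$ be inaccessible. The entry $f(E,c)$ is the maximum of the corresponding entries of $0$ and of the sublevels whose guard is contained in $E$. Each such guard differs from $E$, so it is contained in some $E\setminus\{x\}$, where the sublevel has the same entry. This gives the third condition.

Assume the third condition. For each accessible $E$, choose an enumeration as in Definition 10 and set
$$t_E=\langle x_1,\dots,x_m\rangle\max\big(f(E,\star),\ x_1+f(E,x_1),\dots,x_m+f(E,x_m)\big).$$
This is a level, since (T3) gives $f(E,x_i)\geqslant0$. We claim that $f=_{\mathcal L}\max_Et_E$. Let $\sigma$ have support $F$.

- If $E\subseteq F$, then $[\![t_E]\!]_\sigma=\max_c(f(E,c)+\sigma(c))$, which is at most $[\![f]\!]_\sigma$ by (T3).
- Otherwise, let $x_i$ be the first variable outside $F$. Then $[\![t_E]\!]_\sigma=\max_{h<i}\sigma(x_h)$. This is at most $[\![f]\!]_\sigma$, because (T3) gives $f(F,x_h)\geqslant0$ for $h<i$.

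Conversely, fix $c$. By the third condition, (T3) and induction on $|F|$, there is an accessible $E\subseteq F$ with $f(E,c)=f(F,c)$. Then $[\![t_E]\!]_\sigma\geqslant f(F,c)+\sigma(c)$, which proves the claim. ∎

**Corollary 12.** Let $u$ be a level.

1. If $u$ is not constant, then $x\leqslant_{\mathcal L}u$ for some variable $x$.
2. If $u\leqslant_{\mathcal L}v$ for a level $v$ over $Q$, then the value of $u$ depends only on the variables of $Q$.

*Proof.* Write $u=_{\mathcal L}\max_Et_E$ as above. If $u$ is not constant, some nonempty set is accessible, hence so is some singleton $\{x\}$, and $x\leqslant_{\mathcal L}t_{\{x\}}$.

In the second case, $u(E,x)\leqslant v(E,x)=-\infty$ for $x\notin Q$. So every accessible set is contained in $Q$. ∎

The characterization cannot be ignored when solving equations.

**Example 13.** The inequalities $X\leqslant1$, $X\leqslant x$ and $\operatorname{imax}(2,x)\leqslant\max(x,s(X))$ hold for $X=\mathcal B(\{x\},1)$. They force $X$ to be bounded, to be $0$ when $x=0$, and to be $1$ when $x=1$. By Corollary 12, they have no unifier.

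## 3 The complexity of unification

### 3.1 A decision procedure

Let $S$ be a problem with $N$ symbols, and let $V$ be its set of parameters. Replacing the other variables by $0$ in a unifier gives a unifier. So we look for one table $f_X$ over $V$ for each unknown $X$.

We first choose a sign $\Sigma_X\subseteq V_\star$ for each unknown. By Proposition 9, this gives a sign to every subterm of $S$, and so decides the test made by each $\operatorname{imax}$ at each $E$. The rules of that proposition then express the entry $(E,c)$ of each subterm $u$ as a maximum of one constant and of terms $f_X(E,c)+k$. The constant is $-\infty$ or belongs to $\{0,\dots,N\}$, and $0\leqslant k\leqslant N$. We denote this expression by $u_{E,c}$.

Now consider the following constraints on the entries $f_X(E,c)$ and on additional values $a_X(E)\in\{0,1\}$.

- (C1) Each $f_X$ satisfies (T1), (T2) and (T3).
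- (C2) $f_X(E,\star)\geqslant1$ if $\Sigma_X$ meets $E\cup\{\star\}$, and $f_X(E,\star)=0$ otherwise.
- (C3) For $E\neq\emptyset$: if $a_X(E)=1$, then some $x\in E$ has $a_X(E\setminus\{x\})=1$ and $f_X(E,x)\geqslant0$.
- (C4) For $E\neq\emptyset$ and every $c$: if $a_X(E)=0$, then $f_X(E,c)\leqslant\max_{x\in E}f_X(E\setminus\{x\},c)$.
- (C5) For each equation $u=v$ of $S$, and all $E$ and $c$: $u_{E,c}=v_{E,c}$.

**Proposition 14.** $S$ has a unifier if and only if (C1)–(C5) have a solution for some choice of signs.

*Proof.* Given a unifier over $V$, take its signs and its tables, and let $a_X(E)=1$ exactly when $E$ is accessible in $f_X$. The constraints follow from Proposition 9 and Theorem 11.

Conversely, (C3) implies by induction that $E$ is accessible whenever $a_X(E)=1$. By (C4) and Theorem 11, each $f_X$ is then the table of a level $\theta(X)$. By (C2), $\Sigma_X$ is a sign of this level. So (C5) says that $u\theta$ and $v\theta$ have the same table. ∎

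There are exponentially many entries, so guessing them would only give a nondeterministic exponential bound. We avoid this with the method of Jeavons and Cooper [13] for constraints closed under maximum.

**Proposition 15.** In time $2^{O(N^2)}$, one can decide whether $S$ has a unifier, and compute one if it does.

*Proof.* There are $2^{O(N^2)}$ choices of signs, which we treat in turn. Let $D=2^{O(N)}$ be the number of entries.

We first bound the values. Each constraint is a Boolean combination of tests on the $a_X(E)$ and of comparisons $\alpha+i\leqslant\beta+j$, where $0\leqslant i,j\leqslant N$ and each of $\alpha,\beta$ is an entry, $0$ or $-\infty$. Given a solution, list $0$ and its finite entries in increasing order, and shrink to $N+1$ every larger gap between consecutive values. This preserves the truth value of every comparison. So we may restrict the entries to $\{-\infty,0,\dots,D(N+1)\}$.

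Next, each constraint is closed under the componentwise maximum of two satisfying tuples. This is clear for (C1) and (C2). For (C3), if the maximum has $a_X(E)=1$, then so does one of the tuples, and its witness $x$ still works. For (C4), if the maximum has $a_X(E)=0$, then both tuples satisfy the inequality, hence so does their maximum. For (C5), both sides commute with binary maxima.

We now keep a set of candidates for each entry and each $a_X(E)$, initially its whole domain. Constraints with no argument are checked directly. We repeatedly delete a candidate when some constraint involving it has no satisfying tuple of candidates that uses it. No value of a solution is ever deleted, so we fail if a set becomes empty.

If the process stops without failing, the largest candidates form a solution. Indeed, in a given constraint, the largest candidate of each argument extends to a satisfying tuple of candidates. The maximum of these tuples is the tuple of largest candidates.

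There are $2^{O(N)}$ constraints, each with $O(N)$ arguments ranging over domains of size $2^{O(N)}$. This gives the time bound. The proof of Theorem 11 turns the tables into levels within the same bound. ∎

### 3.2 A lower bound

By Corollary 12, an upper bound on an unknown restricts the variables it can depend on. We use this to make three unknowns describe a set of configurations on three separate groups of variables. Comparing such copies is a classical device for quantifiers with restricted dependencies [17].

**Proposition 16.** Unifiability is EXPTIME-hard for problems with three unknowns.

*Proof.* EXPTIME is alternating polynomial space [6], and it is closed under complement. So we fix an alternating machine working in polynomial space, and reduce from non-acceptance.

For a given input, code the configurations by words of $\{0,1\}^\ell$, with $\ell$ polynomial, and let $g_0$ be the initial one. We may assume that each non-halting configuration has two successors, possibly equal. Let $R(g_1,g_2,g_3)$ hold when $g_1$ is universal with successors $g_2,g_3$, or when $g_1$ is existential and $g_2=g_3$ is one of its successors. Let $W$ be the least set that contains the accepting configurations, and contains $g_1$ whenever $R(g_1,g_2,g_3)$ and $g_2,g_3\in W$. The input is accepted exactly when $g_0\in W$.

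Consider the following five conditions on sets $G_1,G_2,G_3\subseteq\{0,1\}^\ell$, each required for all $g_1,g_2,g_3$:
$$\begin{aligned}
g_1=g_0&\implies g_1\in G_1,\\
g_1\text{ accepting}\ \wedge\ g_1\in G_1&\implies\bot,\\
R(g_1,g_2,g_3)\ \wedge\ g_1\in G_1&\implies g_2\in G_2\ \vee\ g_3\in G_3,\\
g_1=g_i\ \wedge\ g_i\in G_i&\implies g_1\in G_1\qquad(i=2,3).
\end{aligned}$$
If $g_0\notin W$, they hold when each $G_i$ is the complement of $W$. Conversely, they imply that the complement of $G_1$ has the closure properties defining $W$, hence that $g_0\notin W$.

Each condition has the form
$$\varphi\ \wedge\ g_i\in G_i\implies\bigvee_{j\in J}g_j\in G_j,\tag{2}$$
except that the first has no membership premise. Here $\varphi$ is computed by a circuit of polynomial size. With one auxiliary Boolean variable per gate, we may take $\varphi$ in conjunctive normal form and require (2) for all assignments. We also add to $\varphi$ the clause $p\vee\bar p$ for every Boolean variable $p$ of the construction.

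We use one parameter for each literal, and read a clause as the maximum of its literals. Let $Q_i$ be the set of literals on the bits of $g_i$. Let $w$ be the maximum of $1$ and all the literals, and let $b=\max_p\langle p,\bar p\rangle2$. The problem contains the three inequalities $X_i\leqslant\max(2,\max Q_i)$. For each condition (2), with clauses $C_1,\dots,C_m$, it also contains
$$\langle C_1,\dots,C_m\rangle X_i\leqslant\max\big(w,\ b,\ \max_{j\in J}X_j\big).\tag{3}$$
For the first condition, $X_i$ is replaced by $2$. The construction takes polynomial time.

For an assignment $\alpha$, let $1_\alpha$ be the indicator valuation of its true literals. If $\alpha$ satisfies $\varphi$, then at $1_\alpha$ every clause has value $1$, and so has $\max(w,b)$. For unknowns of value at most $2$, inequality (3) at $1_\alpha$ therefore says: if $X_i$ has value $2$, then some $X_j$ with $j\in J$ has value $2$.

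Let $\theta$ be a unifier, with no variables other than the parameters. By Corollary 12, the value of $\theta(X_i)$ at $1_\alpha$ depends only on the word $g_i$ given by $\alpha$. Let $G_i$ be the set of words for which this value is $2$. These sets satisfy (2).

Conversely, given sets satisfying (2), define
$$\theta(X_i)=\max_{g\in G_i}\langle l_1,\dots,l_\ell\rangle2,$$
where $l_1,\dots,l_\ell\in Q_i$ are the literals that spell $g$. The three upper bounds hold. The left side of (3) is at most $\max(w,2)$, so (3) holds whenever $\max(w,b)$ has value at least $2$.

At any other valuation, the literals have values in $\{0,1\}$, and no two opposite literals are both $1$. If some clause vanishes, the left side is at most $1$. Otherwise the valuation is $1_\alpha$ for an assignment $\alpha$ satisfying $\varphi$. There, $\theta(X_i)$ has value $2$ exactly when $g_i\in G_i$, and (3) follows from (2). ∎

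The two propositions give the main result of this section.

**Theorem 17.** Deciding whether a problem has a unifier is EXPTIME-complete. Hardness holds with three unknowns, the number of parameters being unbounded.

## 4 Most general unifiers

An elaborator would like a most general solution, or at least finitely many maximally general ones. We show that this fails for the problem
$$\max(X,Y,Z)=\max(Y,Z),\tag{4}$$
that is, $X\leqslant\max(Y,Z)$. It has no parameter and does not mention $\operatorname{imax}$.

**Example 18.** Among the levels without $\operatorname{imax}$, problem (4) has the most general unifier
$$X\mapsto\max(p,q),\qquad Y\mapsto\max(p,y),\qquad Z\mapsto\max(q,z).$$
Indeed, such a level is a maximum of terms $x+k$ and $k$. In a solution, each of these terms in $X$ is below $Y$ or below $Z$, so it can be put in $p$ or in $q$.

With $\operatorname{imax}$, two levels can reach the same guard in different orders. For $n\geqslant2$, define
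$$\tau_n(X)=\langle x_1,\dots,x_n\rangle2,\qquad\tau_n(Y)=\langle x_n,\dots,x_1\rangle2,\qquad\tau_n(Z)=\max(x_1,\dots,x_n).$$
This is a unifier of (4). If no $x_i$ vanishes, then $X$ and $Y$ have the same value, and otherwise $X$ is below $Z$.

**Lemma 19.** A unifier of (4) that is more general than $\tau_n$ has at least $n-1$ variables.

*Proof.* Suppose that $\theta$ is a unifier with at most $n-2$ variables and that $\theta\rho=_{\mathcal L}\tau_n$. We may assume that $\rho$ takes its values in the levels over $A=\{x_1,\dots,x_n\}$. Let $\nu=\rho1_A$, and let $F$ be its support among the variables of $\theta$.

For each $y\in F$, choose one element in a sign of $\rho(y)$. Let $E_0$ be the set of chosen elements other than $\star$, so that $|E_0|\leqslant n-2$. For $y\notin F$, the level $\rho(y)$ has the empty sign. Hence $\rho\sigma$ has support $F$ whenever the support of $\sigma$ contains $E_0$.

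Let $f,g,h$ be the tables of $\theta(X),\theta(Y),\theta(Z)$. At $\nu$, the value of $f$ is $2$ and that of $h$ is $1$. So some coordinate $c$ satisfies $f(F,c)+\nu(c)=2$ and $h(F,c)<f(F,c)$. Since $f\leqslant\max(g,h)$ entry by entry, we get $g(F,c)\geqslant f(F,c)\geqslant0$.

Let $r=\rho(c)$, or $r=0$ if $c=\star$. For every $\sigma$ whose support contains $E_0$, we obtain
$$f(F,c)+[\![r]\!]_\sigma\leqslant\min\big([\![\tau_n(X)]\!]_\sigma,[\![\tau_n(Y)]\!]_\sigma\big).\tag{5}$$
The left side is $2$ at $1_A$, and the right side is at most $1$ at $1_{E_0}$. So $r$ is not constant, and Corollary 12 gives $x_j\leqslant_{\mathcal L}r$ for some $j$.

Choose $x_i\notin E_0\cup\{x_j\}$. Let $\sigma(x_i)=0$, $\sigma(x_j)=2$, and $\sigma=1$ elsewhere. The left side of (5) is at least $2$. But $\tau_n(X)$ has value at most $1$ if $i<j$, and $\tau_n(Y)$ has value at most $1$ if $i>j$. This is a contradiction. ∎

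We conclude with the usual argument for directed families of unifiers, as in [10].

**Theorem 20.** Problem (4) has no minimal complete set of unifiers. Hence level unification is nullary.

*Proof.* Let $M$ be such a set. Some $\theta\in M$ is more general than the unifier $X,Y,Z\mapsto0$. By monotonicity, the three levels of $\theta$ vanish at the zero valuation.

Let $\theta$ have $n-2$ variables, and take $\tau_n$ on variables disjoint from them. The componentwise maximum $\eta=\max(\theta,\tau_n)$ is a unifier of (4). It is more general than both $\theta$ and $\tau_n$, since each is recovered by setting the variables of the other to $0$.

Some $\theta'\in M$ is more general than $\eta$, hence than $\theta$. By minimality, $\theta'=\theta$. So $\theta$ is more general than $\tau_n$, against Lemma 19. ∎

## 5 Universe inference

We now return to $\mathrm{CC}^\infty_{\mathcal L}$. The terms given as input have no free term variable.

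### 5.1 Terms

Typing produces equations, by the method of Harper and Pollack [11].

**Proposition 21.** From an open term $t$, one can compute a problem $S(t)$ such that an assignment $\theta$ of levels to the unknowns of $t$ unifies $S(t)$ if and only if $t\theta$ is typable.

Every problem arises in this way. Indeed, $\theta$ unifies $S=\{u_1=v_1,\dots,u_r=v_r\}$ exactly when $t_S\theta$ is typable, where
$$t_S=\lambda F:(\mathrm{Type}_{s(u_1)}\to\dots\to\mathrm{Type}_{s(u_r)}\to\mathrm{Type}_0).\ F\ \mathrm{Type}_{v_1}\cdots\mathrm{Type}_{v_r}.$$

**Corollary 22.** It is decidable whether an open term has a typable instance, and this is EXPTIME-hard already for $\beta$-normal terms. There is an open term whose possible types are not all instances of finitely many of them.

*Proof.* The first statement follows from Theorem 17. For the second, take $\lambda A:\mathrm{Type}_X.\,\lambda B:\mathrm{Type}_Y.\,\lambda C:\mathrm{Type}_Z.\,t_S$, where $S$ is (4). Its type displays the three levels of the unifier. Finitely many types covering all the others would give a finite complete set of unifiers, hence a minimal one. ∎

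### 5.2 Definitions

**Definition 23 (Developments).** A *development* is a sequence $c_1:=t_1,\dots,c_n:=t_n$ of open terms with disjoint sets of unknowns, where $t_i$ may mention $c_j$ for $j<i$.

A *completion* consists of an assignment $\theta$ of levels to the unknowns, and of a substitution for each occurrence of a constant. It defines terms $\bar t_i$: in $t_i\theta$, replace each occurrence of $c_j$ by $\bar t_j\rho$, where $\rho$ is the substitution of that occurrence. The completion is *valid* if every $\bar t_i$ is typable.

The definitions are thus transparent. The level parameters of $c_j$ are all the variables of $\bar t_j$, and their number is not prescribed. A type annotation $c:T:=t$ can be written $c:=(\lambda x:T.\,x)\,t$.

We first isolate the part of the question that concerns only levels.

**Definition 24 (Systems).** A *system* consists of blocks $1,\dots,n$ and of finitely many uses.

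- Block $i$ has a finite set $P_i$ of variables and its own finite set $U_i$ of unknowns. It also has a problem $S_i$ and a tuple $\vec e_i$ of open levels, both over $P_i\cup U_i$.
- A *use* is a triple $(i,j,\vec u)$, where $\vec u$ is a tuple of open levels over $P_i\cup U_i$, of the same length as $\vec e_j$.

A *solution* is a common unifier $\theta$ of the $S_i$ such that each use has a *witness*, that is, a substitution $\rho$ with $\vec e_j\theta\rho=_{\mathcal L}\vec u\theta$. A witness may move the variables of $P_j$. The system is *acyclic* if $j<i$ in each use.

**Proposition 25.** From a development, one can compute an acyclic system that has a solution if and only if the development has a valid completion. A solution with its witnesses gives such a completion.

*Proof.* Define open terms $t_i^*$ without constants by induction on $i$. In $t_i$, replace each occurrence of $c_j$ by a copy of $t_j^*$ in which the level of every sort is a fresh unknown. Record the use $(i,j,\vec u)$, where $\vec u$ lists these unknowns from left to right.

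Let $P_i$ and $U_i$ be the variables and the unknowns of $t_i^*$. Let $\vec e_i$ list the levels of its sorts from left to right, and let $S_i=S(t_i^*)$. By induction on $i$, the uses say exactly that the fresh unknowns are assigned so that $t_i^*\theta=\bar t_i$. We conclude by Proposition 21. ∎

We now bound the number of variables that a block needs. Define finite sets $V_n,\dots,V_1$, in this order. The set $V_j$ is the disjoint union of $P_j$ and, for each use $k=(i,j,\vec u)$, of a copy $V_i^k$ of $V_i$ and one more variable $y_k$. The variable $y_k$ will act as a switch for that use.

**Lemma 26.** If an acyclic system has a solution, then it has one in which the unknowns of each block $j$ are assigned levels over $V_j$.

*Proof.* We modify a solution $\theta$ on $U_j$ for $j=n,\dots,1$. Suppose that the blocks after $j$ have been treated.

For each use $k=(i,j,\vec u)$, the tuple $\vec u\theta$ is over $V_i$. So the use has a witness $\rho_k$ with values over $V_i$, obtained from any witness by setting the other variables to $0$.

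For a variable $x\notin P_j$, let $q_{k,x}$ be the copy of $\rho_k(x)$ over $V_i^k$, and define
$$r_{k,x}=\begin{cases}q_{k,x}&\text{if }q_{k,x}\text{ vanishes at the zero valuation},\\ \operatorname{imax}(q_{k,x},y_k)&\text{otherwise.}\end{cases}$$
In both cases, $r_{k,x}$ vanishes at the zero valuation. In both cases, it becomes equivalent to $q_{k,x}$ when $y_k$ is replaced by $1$, since in the second case $1\leqslant_{\mathcal L}q_{k,x}$ by monotonicity.

Let $\mu$ fix $P_j$ and send each other variable $x$ to $\max_kr_{k,x}$. For $X\in U_j$, replace $\theta(X)$ by $\theta(X)\mu$, which is over $V_j$. Since $\mu$ fixes $P_j$, the equations of $S_j$ still hold. A use $(j,h,\vec v)$ with witness $\rho$ now has the witness $\rho\mu$.

It remains to treat a use $k=(i,j,\vec u)$. Let $\pi_k$ agree with $\rho_k$ on $P_j$, rename $V_i^k$ back to $V_i$, send $y_k$ to $1$, and send the other variables to $0$. Then $r_{k,x}\pi_k=_{\mathcal L}\rho_k(x)$, and $r_{k',x}\pi_k=_{\mathcal L}0$ for $k'\neq k$. So $\mu\pi_k=_{\mathcal L}\rho_k$, and $\pi_k$ is a witness for the new assignment. ∎

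**Theorem 27 (Inference).** It is decidable whether a development has a valid completion, and one can be computed when it exists.

*Proof.* By Proposition 25 and Lemma 26, we look for finitely many levels over known finite sets of variables. We need a level over $V_j$ for each unknown of block $j$. For each use $(i,j,\vec u)$ and each $x\in V_j$, we need a level over $V_i$, the image of $x$ under the witness.

Represent each of these levels by the entries of its table, coding $-\infty$ by $0$ and $m$ by $m+1$. By Theorem 11, being the table of a level is a computable Boolean combination of linear comparisons between entries.

The relation $[\![f]\!]_\sigma=z$ is definable in Presburger arithmetic from the entries, the values of $\sigma$ and $z$, by a case distinction on the support. The graphs of $s$, $\max$ and $\operatorname{imax}$ are definable too. Each equation, and each condition $\vec e_j\theta\rho=_{\mathcal L}\vec u\theta$, is expressed by composing these relations and quantifying over the valuations of some $V_i$.

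The existence of a solution is therefore a sentence of Presburger arithmetic, which is decidable [18]. If it holds, we find the entries by enumeration and the levels by Theorem 11. ∎

### 5.3 Recursive definitions

The construction of the sets $V_j$ needs acyclicity. We finally show that no algorithm exists without it. We use the rule of polymorphic recursion [19], applied to levels and without any termination condition.

**Definition 28.** A *recursive definition* $c:T:=t$ consists of open terms $T$ and $t$, where $c$ may occur in $t$. Let $t'$ be $t$ with the occurrences of $c$ replaced by distinct term variables $z_1,\dots,z_p$. A *valid completion* consists of an assignment $\theta$ and of substitutions $\rho_1,\dots,\rho_p$ such that
$$z_1:T\theta\rho_1,\ \dots,\ z_p:T\theta\rho_p\ \vdash\ t'\theta:T\theta.$$

**Proposition 29.** Solvability is undecidable for systems with one block, no parameter and two uses.

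*Proof.* We reduce from the halting problem for two-counter machines started with zero counters [16]. Each non-halting state has either one transition, which increments a counter, or two transitions on the same counter: a zero test, and a decrement enabled when the counter is positive. We assume that the initial state is not halting, and call $\delta_0$ the first transition performed.

*The system.* The tuple $\vec e$ consists of an unknown $H_\delta$ for each transition $\delta$, two counters $C_1,C_2$, a clock $K$, and an unknown $J$. The first use has a tuple $\vec e\,'$ of new unknowns $H'_\delta,C'_1,C'_2,K',J'$. The second use has the tuple $\vec e^{\,0}$ in which $H_{\delta_0},C_1,C_2,J$ are replaced by $1$, the other $H_\delta$ by $0$, and $K$ by a new unknown $K^0$.

To each transition $\delta$ acting on counter $b$, we associate a list of inequalities, where an equality counts as two inequalities. The list contains $s(K')\leqslant K$ and $C'_{3-b}=C_{3-b}$, together with:

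- $C'_b=s(C_b)$ for an increment;
- $C'_b=C_b$ and $C_b\leqslant J$ for a zero test;
- $s(C'_b)=C_b$ and $s(H_\delta)\leqslant C_b$ for a decrement.

The problem of the block is
$$\begin{aligned}
&J'\leqslant J,&&&&\text{(6)}\\
&H_\delta\leqslant\max\{H'_\varepsilon:\varepsilon\text{ leaves the target of }\delta\}&&\text{if this target is not halting},&&\text{(7)}\\
&\operatorname{imax}(s(u),H_\delta)\leqslant\max(s(v),J)&&\text{for each }u\leqslant v\text{ in the list of }\delta.&&\text{(8)}
\end{aligned}$$
At a valuation where $J\leqslant1$ and $H_\delta\neq0$, inequality (8) implies $u\leqslant v$. A large value of $J$ makes it vacuous.

*If there is a solution, the machine halts.* Let $\theta$ be a solution, with witnesses $\rho$ and $\rho^0$. Let $\sigma_0=\rho^01_\emptyset$ and $\sigma_{n+1}=\rho\sigma_n$. Under $\theta$, the value of $\vec e$ at $\sigma_{n+1}$ is the value of $\vec e\,'$ at $\sigma_n$. By the second use and (6), $J$ has value at most $1$ at every $\sigma_n$.

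Suppose that the machine runs forever. We show by induction that, at $\sigma_n$, each $C_b$ is one more than counter $b$ after $n$ steps, and that $H_\delta\neq0$ for some $\delta$ leaving the state reached after $n$ steps. The second use gives the case $n=0$.

If the claim holds for $n$, the list of this $\delta$ holds at $\sigma_n$. For a zero test it gives $C_b\leqslant1$, and for a decrement it gives $C_b\geqslant2$. So $\delta$ is the transition that the machine performs. The list then gives the next counters, and (7) completes the induction.

It follows that the value of $K$ decreases strictly from each $\sigma_n$ to the next, which is impossible.

*If the machine halts, there is a solution.* Let the run be $\delta_0,\dots,\delta_{L-1}$, and let $m_{b,i}\leqslant L$ be counter $b$ after $i$ steps. Take variables $x_0,\dots,x_L$, and let $w$ be their maximum. Write $x\oplus m$ for $\operatorname{imax}(x+m,x)$, which is $0$ when $x=0$ and $x+m$ otherwise. Define
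$$\begin{aligned}
\theta(H_\delta)&=\max\{x_i:i<L,\ \delta_i=\delta\},&\theta(C_b)&=\max_{i\leqslant L}\,(x_i\oplus m_{b,i}),\\
\theta(K)&=\max_{i\leqslant L}\,(x_i\oplus(L-i)),&\theta(J)&=\max\Big(w,\ \max_{i\neq j}\langle x_i,x_j\rangle(w+L+2)\Big).
\end{aligned}$$
Thus $J$ has the value of $w$ if at most one variable is nonzero, and that of $w+L+2$ otherwise.

Let $\rho(x_0)=0$ and $\rho(x_{i+1})=x_i$, and define $\theta$ on the primed unknowns by $\vec e\,'\theta=\vec e\theta\rho$. Let $\theta(K^0)=L+1$. Then $\rho$ witnesses the first use. The second is witnessed by sending $x_0$ to $1$ and the other variables to $0$.

Passing from $\sigma$ to $\rho\sigma$ increases neither $w$ nor the number of nonzero variables, so (6) holds. If the target of $\delta_i$ is not halting, then $i+1<L$ and $x_i\leqslant_{\mathcal L}\theta(H'_{\delta_{i+1}})$, so (7) holds.

For (8), it suffices to consider a valuation where $H_\delta\neq0$.

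- Suppose that at least two variables are nonzero. Every unknown occurring on the left of (8) is at most $w+L$. So the left side is at most $w+L+2$, which is the value of $J$.
- Otherwise, only one variable $x_i$ is nonzero, say of value $\lambda$, and $i<L$ and $\delta_i=\delta$. Then $H_\delta=J=\lambda$, $C_b=\lambda+m_{b,i}$, $C'_b=\lambda+m_{b,i+1}$ and $K=K'+1$. So the list of $\delta$ holds. Since $H_\delta=J$, so does (8). ∎

**Theorem 30.** It is undecidable whether a recursive definition has a valid completion, even when its body contains only two recursive calls.

*Proof.* Take the system of Proposition 29, with equations $u_1=v_1,\dots,u_r=v_r$ and tuples of length $m$. For a tuple $\vec g$, let
$$T(\vec g)=\mathrm{Type}_{g_1}\to\dots\to\mathrm{Type}_{g_m}\to\mathrm{Type}_0.$$
The term $d=\lambda A_1:\mathrm{Type}_{e_1}\cdots\lambda A_m:\mathrm{Type}_{e_m}.\ \Pi p:\mathrm{Type}_0.\,p$ has type $T(\vec e)$ under every assignment. Consider $c:T(\vec e):=t$, where $t$ is
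$$\big(\lambda y:T(\vec e\,').\ \lambda z:T(\vec e^{\,0}).\ \lambda B_1:\mathrm{Type}_{s(u_1)}\cdots\lambda B_r:\mathrm{Type}_{s(u_r)}.\ d\big)\ c\ c\ \mathrm{Type}_{v_1}\cdots\mathrm{Type}_{v_r}.$$
The first two arguments have the expected types exactly when their substitutions witness the two uses. The others have the expected types exactly when the equations hold. So the valid completions are the solutions of the system, with their witnesses. ∎

## 6 Conclusion

We characterized the canonical forms that come from levels, and used this to show that unification with $\operatorname{imax}$ and parameters is EXPTIME-complete. Unification is also nullary, so a complete elaborator cannot fix the polymorphism of a definition before seeing its uses, even up to a finite choice. Given the whole development, inference in $\mathrm{CC}^\infty_{\mathcal L}$ is decidable for transparent, non-recursive definitions. Universe-polymorphic recursion makes it undecidable.

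Sections 2 to 4 concern only the levels, and apply to any system that compares them by their values. Section 5 does not treat inductive types, opaque constants or proof irrelevance, which a result on the full theory of Lean would require.

Two questions on levels remain open: the exact complexity of acyclic systems, and whether one can decide that a given problem has a most general unifier.

## A Proofs of Section 2

*Proof of Proposition 8.* Consider a finite maximum of sublevels. Let $f(E,\star)$ be its value at $1_E$. Let $f(E,x)$ be the largest $k$ such that it contains some $\mathcal A(F,x,k)$ with $F\subseteq E$, or $-\infty$ if there is none. Conditions (T1)–(T3) are immediate.

At a valuation $\sigma$ of support $E$, only the sublevels whose guard is contained in $E$ contribute. Those of the form $\mathcal A$ give $\max_x(f(E,x)+\sigma(x))$. Those of the form $\mathcal B$ are at most $f(E,\star)$, and $f(E,\star)$ is at most the value at $\sigma$ by monotonicity. So the value is $[\![f]\!]_\sigma$.

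Conversely, by (T3), a table $f$ is the maximum of the $\mathcal A(E,x,f(E,x))$ with $f(E,x)\geqslant0$ and of the $\mathcal B(E,f(E,\star))$ with $f(E,\star)>0$.

Finally, the entries not fixed by (T1) are recovered from the values:
$$f(E,\star)=[\![f]\!]_{1_E},\qquad f(E,x)=\lim_{n\to\infty}\big([\![f]\!]_{1_E[x\mapsto n]}-n\big)\quad(x\in E).\tag{9}$$
The first equality uses (T2). So an inequality between values implies the inequality between entries. The converse is clear. ∎

*Proof of Proposition 9.* For the signs, note that $\max(i,j)$ is nonzero exactly when $i$ or $j$ is, and that $\operatorname{imax}(i,j)$ is nonzero exactly when $j$ is.

The entries are read from (9), whose formulas commute with successor and binary maximum. All the valuations in (9) have support $E$, for $n\geqslant1$. Since $v$ has a sign, it vanishes at all of them or at none. So $\operatorname{imax}(u,v)$ agrees on all of them with $0$, or on all of them with $\max(u,v)$. ∎

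## B Proofs of Section 5

*Proof of Proposition 21.* The system is a functional pure type system, so it has confluence, subject reduction, the generation lemma and uniqueness of types [2]. Every sort has a type and every pair of sorts has a rule. Hence the type of a typable term has a sort, and all products can be formed.

The system is also strongly normalizing. Evaluating the levels at any valuation maps a typable term to a typable term of the Extended Calculus of Constructions, which is strongly normalizing [15]. Reduction ignores levels. So an open term is strongly normalizing as soon as one of its instances is, and normalization commutes with $\theta$.

The algorithm traverses the term while maintaining a problem $S$, initially empty. After each addition of equations, it tests unifiability by Proposition 15. If the test fails, or if a shape required below is not found, it stops and returns $\{0=1\}$. Otherwise, a call on an open context $\Gamma$ and a term returns the normal form of the following type.

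- For a variable, its type in $\Gamma$. For $\mathrm{Type}_u$, the sort $\mathrm{Type}_{s(u)}$.
- For $\Pi x:A.\,B$, the sort $\mathrm{Type}_{\operatorname{imax}(u,v)}$. Here the call on $A$ must return a sort $\mathrm{Type}_u$, and the call on $B$ in $\Gamma,x:A$ must return a sort $\mathrm{Type}_v$.
- For $\lambda x:A.\,t$, the type $\Pi x:A.\,B$. Here the call on $A$ must return a sort, and $B$ is returned by the call on $t$ in $\Gamma,x:A$.
- For $t\,t'$, the type $B[x:=t']$. Here the call on $t$ must return a product $\Pi x:A.\,B$, and the call on $t'$ must return a term equal to $A$ up to its levels. The equations between corresponding levels are added to $S$.

Suppose that, before a call on $(\Gamma,t)$, the context $\Gamma\theta$ is well formed for every unifier $\theta$ of $S$. We claim that the call terminates, and that the unifiers remaining after it are exactly the previous ones for which $t\theta$ is typable in $\Gamma\theta$. Moreover, if the call returns $T$, then $\Gamma\theta\vdash t\theta:T\theta$ for each of them.

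The proof is by induction on $t$. Each case is sound by the corresponding typing rule. It is complete by the generation lemma and uniqueness of types, because two normal terms are convertible exactly when they have the same shape and equivalent levels. A type is normalized only when the current problem has a unifier. Under that unifier it is the type of a typable term, so its normalization terminates.

The final problem, for the call in the empty context, is $S(t)$. ∎
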